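# Sharp Thresholds for Covariate Selection in the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-varying covariate is valid for the synthetic control method if it has the same weights as the outcome. Park and Yoon (2026) recover the valid covariates under irrepresentable, compatibility, sparsity and beta-min conditions. In the Gaussian version of their model, we propose a one-pass selector that needs none of the first three conditions and allows any number of invalid covariates. Its design requirement is that the outcome identify the weight directions that the covariates identify. We then determine the exact constant in the weakest possible beta-min condition in several regimes, and find a phase transition. Suppose that $q$ covariates have similar designs, that each is $\tau$ times as informative as the outcome, and that the weights have dimension $p\gg\log q$. The threshold for the squared standardized discrepancy is then $2\sqrt{p\log q}\,\max\{2,\sqrt{1+2\tau}\}$. Not knowing the outcome's weights is therefore costless exactly when $\tau\le3/2$. The same selector attains the threshold on both sides of the transition, without knowing the noise level or the number of invalid covariates.

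**Keywords:** synthetic control method, variable selection, exact recovery, minimax threshold.

**JEL Codes:** C21, C23, C52

## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) predicts the untreated path of a treated unit by a weighted average of donors. Pre-treatment panels are often short, so it is attractive to estimate the weights from additional series as well (Sun et al., 2023; Tian et al., 2023). This helps when those series share the outcome's weights, and it causes bias when they do not. Vives-i-Bastida (2022) studies the related choice of predictors.

We work in the framework of Park and Yoon (2026). There are $J-1$ donors, $T_0$ pre-treatment periods and $q$ covariates. Index the outcome by $k=0$ and the covariates by $k=1,\dots,q$. Let $Y_k\in\mathbb R^{T_0}$ be series $k$ for the treated unit, and let $X_k\in\mathbb R^{T_0\times(J-1)}$ collect the same series for the donors. The model is

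$$Y_k=X_k(w^*+\delta^k)+\sigma\varepsilon_k,\qquad \delta^0=0. \tag{1}$$

The goal is to recover the set of *invalid* covariates, $\mathcal S=\{k:\delta^k\ne0\}$. We write $s=|\mathcal S|$ and measure the discrepancy of covariate $k$ by

$$d_k=\|X_k\delta^k\|^2/\sigma^2 .$$

Theorem 1 of Park and Yoon (2026) gives sufficient conditions for the group square-root LASSO of Bunea et al. (2014) to recover $\mathcal S$. For orthogonal designs, those conditions require $d_k\gtrsim J+\log q$. They also exclude a majority of invalid covariates that deviate in a common direction (Remark 2). Two questions follow. How small can the discrepancies be? And what does it cost that $w^*$, which defines validity, is observed only through one noisy series?

Earlier work gives partial answers. Write $p$ for the dimension of the weights. If $w^*$ and $\sigma$ are known, the problem is support recovery from independent chi-square variables. Butucea et al. (2023) characterize that problem through chi-square quantiles. Sharp constants appear in Gao and Stoev (2020) and Gao (2019) for fixed dimension, and in Ingster and Stepanova (2014) for a related nonparametric model. We use the known-weights threshold as a benchmark and do not claim it as a contribution.

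For an unknown reference, Blanchard et al. (2024) test each source against the target and resolve discrepancies of order $\sqrt p\log q$. Chakraborty and Maity (2026, Section 4.3) eliminate sources at discrepancies of order $p$. The order $\sqrt{p\log q}+\log q$ is familiar from feature matching (Collier and Dalalyan, 2016; Minasyan et al., 2023). These results hold up to constants, so they do not show whether the benchmark can be reached. Ndaoud (2022) finds the exact price of unknown centers in a different problem, the two-component Gaussian mixture.

We make three contributions.

1. We give a finite-sample selection guarantee that allows every value of $s$ from $0$ to $q$ (Theorem 1).
2. We show that our selector reaches the benchmark, constant included, in four regimes. In a fifth regime we find when the benchmark is unattainable and determine the threshold that replaces it (Theorem 2).
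3. When a fixed fraction of the covariates is valid, we obtain a sharp guarantee with no beta-min condition (Theorem 3).

To our knowledge, these are the first sharp thresholds for this selection problem with an unknown reference.

Our selector combines three existing devices: recursive residuals (Brown et al., 1975), spending a significance level as information accrues (Lan and DeMets, 1983), and the log-determinant telescoping used for linear bandits (Abbasi-Yadkori et al., 2011).

Section 2 presents the method and the results, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Models

### 2.1 The settings

In (1), the designs are fixed, the $\varepsilon_k$ are independent $N(0,I)$, and $\sigma>0$ is unknown. Each $w^*+\delta^k$ is nonnegative and sums to one. Differences of weights therefore lie in $\mathcal T=\{v:\mathbf 1^\top v=0\}$. Fix $\kappa\ge1$ and an error probability $\alpha\in(0,1)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

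**Assumption 1 (Informative Outcome).** *$\|X_kv\|^2\le\kappa\|X_0v\|^2$ for all $k$ and all $v\in\mathcal T$.*

This assumption does not involve $\mathcal S$, can be checked from the data, and allows singular designs.

Let $p=\dim X_0\mathcal T\ge1$. Choose a matrix $U$ with $p$ columns in $\mathcal T$ such that $X_0U$ has orthonormal columns, and let $w^\circ$ be the vector of equal weights. We can write $w^*+\delta^k=w^\circ+U\theta_k+v_k$ with $v_k\in\mathcal T$ and $X_0v_k=0$. By Assumption 1, every $X_j$ annihilates $v_k$.

Set $H_k=U^\top X_k^\top X_kU$, so that $H_0=I$. Take a polar decomposition $X_kU=O_kH_k^{1/2}$, where $O_k$ has $p$ orthonormal columns. Then

$$z_k:=O_k^\top(Y_k-X_kw^\circ)=H_k^{1/2}\theta_k+\sigma\xi_k, \tag{2}$$

with independent $\xi_k\sim N(0,I_p)$. The rest of the data is pure noise, independent of (2). In particular,

$$\mathrm{RSS}=\sum_{k=0}^q\|(I-O_kO_k^\top)(Y_k-X_kw^\circ)\|^2\sim\sigma^2\chi^2_\nu,\qquad \nu=(q+1)(T_0-p).$$

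**Assumption 2 (Degrees of Freedom).** *$\nu\ge\max\{p,\,16\log(8q/\alpha)\}$.*

Some of our results also use the reverse of Assumption 1.

**Assumption 3 (Informative Covariates).** *$H_k\succeq\kappa^{-1}I$ for all $k$.*

With $\bar H=q^{-1}\sum_{k\ge1}H_k$, we summarize the precision of the covariates relative to the outcome by

$$\rho=\max_{k\ge1}\|H_k\|,\qquad \bar\rho=\max_{k\ge1}\frac{\operatorname{tr}H_k+\frac12\|H_k-\bar H\|_F^2}{p}.$$

If $H_k=\tau I$ for all $k\ge1$, both equal $\tau$.

We next define the benchmark. Let $h(v)=v-1-\log v$ and $\Gamma(x)=\sqrt{px}+x$. For $x\ge0$, let $u_\pm(x)\ge0$ solve $\frac p2h(1\pm u/p)=x$, and put

$$D(x,y)=\max_{0\le t\le y}\Big\{\sqrt{2(y-t)}+\sqrt{u_+(x)+u_-(t)}\Big\}^2. \tag{3}$$

The known-weights threshold is $D(\log q,\log s)$. For $y\le x$, $D(x,y)$ is of order $\Gamma(x)$, and

$$D(x,y)\sim\begin{cases}2(\sqrt x+\sqrt y)^2,&p/x\to0,\\ 2\sqrt p\,(\sqrt x+\sqrt y),&p/x\to\infty.\end{cases} \tag{4}$$

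### 2.2 First-stage: Variable Selection by Information Spending

For a set of series $B\ni0$ and a covariate $k\notin B$, define

$$H_B=\sum_{j\in B}H_j,\qquad \hat\theta_B=H_B^{-1}\sum_{j\in B}H_j^{1/2}z_j,$$

$$R_{k,B}=\|z_k-H_k^{1/2}\hat\theta_B\|^2,\qquad K_{k,B}=H_k^{1/2}H_B^{-1}H_k^{1/2}.$$

Let $Q(K,a)$ be the upper $a$-quantile of $\xi^\top(I+K)\xi$ for $\xi\sim N(0,I_p)$. Let $\bar\sigma^2$ be RSS divided by the lower $\alpha/8$-quantile of $\chi^2_\nu$.

**The selector.** Start from $B=\{0\}$ and visit the covariates once, in uniformly random order. Add covariate $k$ to $B$ if

$$R_{k,B}\le\bar\sigma^2Q(K_{k,B},\alpha_{k,B}),\qquad \alpha_{k,B}=\frac\alpha4\left\{\frac1q+\frac{\log\det(I+K_{k,B})}{\log\det H_{\{0,\dots,q\}}}\right\}, \tag{5}$$

where $0/0=0$. The covariates not added form $\widehat{\mathcal S}$.

While the pooled estimate is noisy, a new covariate would add much information. It is then tested at a large level, so its acceptance region is narrow. Only a few valid covariates can face such a test, because each one that passes improves the pooled estimate. The remaining covariates are tested almost as if $w^*$ were known.

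To state the guarantee, let

$$L=\log(eq/\alpha),\qquad \Lambda=\log(eL/\alpha),\qquad r=\sqrt{\Gamma(L)\Gamma(\Lambda)},\qquad \omega=\max\Big\{0,\log\frac{s}{q-s+1}\Big\}.$$

If $q\to\infty$ and $\log(1/\alpha)=o(\log q)$, then $r=o(\Gamma(\log q))$ uniformly in $p$.

**Theorem 1 (Model Selection Consistency).** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\kappa$, such that $P(\widehat{\mathcal S}=\mathcal S)\ge1-\alpha$ whenever $\mathcal S$ is empty or*

$$\min_{k\in\mathcal S}d_k\ge\max\{D(\log q,\log s),\,E_0\}+Cr,\qquad E_0=\frac{1+\rho}2D(\log s,\log s). \tag{6}$$

*If Assumption 3 also holds, $E_0$ may be replaced by either of*

$$E_1=(\sqrt{2\omega}+C\sqrt p)^2,\qquad E_2=2\sqrt{(1+2\bar\rho)p\,\omega}+C\sqrt{\omega\Gamma(\omega)}.$$

The proof is in Appendix A.

We now turn to optimality. Let $q\to\infty$ with $\kappa$ fixed and $\alpha=1/\log q$. The designs, $J$, $T_0$ and an integer $\bar s\in[1,q]$ may depend on $q$. Let $\Theta(\bar s,d)$ be the set of parameters $(w^*,\delta^1,\dots,\delta^q,\sigma)$ with $s\le\bar s$ and $d_k\ge d$ for all $k\in\mathcal S$. We call $d^*$ the *sharp threshold* if, for every fixed $\epsilon\in(0,1)$,

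$$\inf_{\Theta(\bar s,(1+\epsilon)d^*)}P(\widehat{\mathcal S}=\mathcal S)\to1
\qquad\text{and}\qquad
\sup_{\widetilde{\mathcal S}}\ \inf_{\Theta(\bar s,(1-\epsilon)d^*)}P(\widetilde{\mathcal S}=\mathcal S)\to0.$$

The first limit concerns selector (5). The supremum in the second is over all selectors, including those that know $\sigma$.

**Theorem 2 (Sharp Thresholds).** *Suppose that Assumptions 1–3 hold.*

*(i) The sharp threshold is the benchmark $D(\log q,\log\bar s)$ in each of the following cases:*

- *(a) $\limsup\rho\le1$;*
- *(b) $\log(q-\bar s+1)\sim\log q$, as when a fixed positive fraction of the covariates is valid;*
- *(c) $p=o(\log q)$;*
- *(d) $p/\log q\to\infty$ and $\limsup\bar\rho\le3/2$.*

*(ii) Let $\bar s=q$ and $p/\log q\to\infty$. If $\max_{k\ge1}\|H_k-\bar H\|_F^2=o(p)$ and $\operatorname{tr}\bar H/p\to\tau$, the sharp threshold is*

$$d^*=2\sqrt{p\log q}\;\max\{2,\sqrt{1+2\tau}\}. \tag{7}$$

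The proof is in Appendix B. Cases (a) and (b) place no restriction on the growth of $p$ relative to $\log q$.

The two terms in (7) have different sources. The first is the cost of separating many valid covariates from many invalid ones, and it remains when $w^*$ is known. The second is the cost of finding a single valid covariate when only the outcome can vouch for it. The second term is larger exactly when $\tau>3/2$.

**Remark 1 (Assumption 1 cannot be dropped).** Suppose that some selector succeeds with probability at least $3/4$ throughout $\Theta(q,d)$, where $d>0$. Then $\|X_kv\|^2\le d\|X_0v\|^2$ for all $k\ge1$ and $v\in\mathcal T$.

Otherwise, scale a violating $v$ so that $\|X_kv\|^2=d\sigma^2$. Give covariate $k$ the weights $w^\circ$, and compare $w^*=w^\circ$ with $w^*=w^\circ+v$. Give each other covariate fixed weights with discrepancy at least $d$ from both, or make it valid if its design vanishes on $\mathcal T$. For small $\sigma$, both parameters lie in $\Theta(q,d)$. They have different sets $\mathcal S$, yet their total variation distance is at most $\|X_0v\|/(\sigma\sqrt{2\pi})<1/2$. This is a contradiction. ◊

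**Remark 2 (Comparison with Park and Yoon).** Take $X_k^\top X_k=nI$ and unit penalty weights. If the invalid covariates deviate in a common direction, the irrepresentable quantity equals $s/(q-s+1)$. It is below one only when $s\le q/2$.

Their penalty must also dominate the noise. Their beta-min condition then requires $n\|\delta^k\|_\infty^2/\sigma^2\gtrsim J+\log q$. Theorem 1 allows every $s$ and requires only $n\|\delta^k\|^2/\sigma^2\gtrsim\sqrt{J\log q}+\log q$, with the optimal leading constant. ◊

**Remark 3 (Uninformative outcome).** The two sets of assumptions are not nested, since a valid majority can compensate for an uninformative outcome. Suppose that at least $(1/2+c)q$ covariates are valid, with $c>0$ fixed. Suppose also that Assumptions 1–3 hold for the covariates alone, whichever of them plays the role of series $0$.

Run (5) once from each covariate, and report the final set $B$ returned by more than half of the runs. By Theorem 2(i)(b) and Markov's inequality, this recovers the valid set above the benchmark with probability tending to one. No condition on $X_0$ is needed. ◊

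Some covariates may be invalid by amounts too small to detect. A variant of the selector tolerates them.

**Theorem 3 (Selection without a Beta-min Condition).** *Let $q\to\infty$ under Assumptions 1–3, and fix $c,\epsilon\in(0,1)$. There is an explicit selector $\widetilde{\mathcal S}$ such that, uniformly over parameters with at least $cq$ valid covariates, with probability tending to one,*

$$\{k\in\mathcal S:d_k\ge(1+\epsilon)D(\log q,\log s)\}\subseteq\widetilde{\mathcal S}\subseteq\mathcal S .$$

The selector and the proof are in Appendix C. By Theorem 2(i)(b), $1+\epsilon$ cannot be replaced by $1-\epsilon$.

### 2.3 Second-stage: Post-Selection Estimation

Let $\widehat B$ be the final set in (5). Let $\widehat w^{\rm Post}$ minimize $\sum_{k\in\widehat B}\|Y_k-X_kw\|^2$ over the simplex. Let $\widehat w^{\rm Oracle}$ do the same with the outcome and the valid covariates, using the same tie-breaking rule.

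**Corollary 1 (Oracle Property).** *Under the conditions of Theorem 1, the following hold together with probability at least $1-3\alpha$.*

1. *$\widehat w^{\rm Post}=\widehat w^{\rm Oracle}$.*
2. *$\sum_{k\in\widehat B}\|X_k(\widehat w^{\rm Post}-w^*)\|^2\le\sigma^2\{p+2\Gamma(\log(1/\alpha))\}$.*
3. *Suppose also that Assumption 3 holds and that $\|X_0v\|^2\ge\phi\|v\|^2$ on $\mathcal T$ for some $\phi>0$. Set $\widehat\delta^k=U(H_k^{-1/2}z_k-\hat\theta_{\widehat B})$ for $k\in\widehat{\mathcal S}$, and $\widehat\delta^k=0$ otherwise. Then*
$$\max_k\|\widehat\delta^k-\delta^k\|_\infty\le\sigma\sqrt{2(1+\kappa)\log(2qJ/\alpha)/\phi}.$$

The proof is in Appendix D. Part 3 corresponds to the sup-norm bound in Theorem 1 of Park and Yoon (2026). In the design of Remark 2, it replaces the factor $\sqrt{J+\log q}$ by $\sqrt{\log(qJ)}$.

### 2.4 Tuning Parameter

The only input to (5) is $\alpha$. The critical values are quantiles of weighted chi-square sums whose weights are computed from the designs. The selector does not use $\sigma$, $s$, $\kappa$ or the size of the discrepancies.

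## 3 Examples

**Proportional designs.** Let $X_k^\top X_k=\tau X_0^\top X_0$ for all $k\ge1$, with $\tau>0$ fixed, and let $\bar s=q$. Theorem 2 gives the following thresholds.

| Dimension | Relative precision | Sharp threshold | Equal to benchmark? |
|---|---|---|---|
| any $p$ | $\tau\le1$ | $D(\log q,\log q)$ | yes |
| $p\ll\log q$ | any $\tau$ | $8\log q$ | yes |
| $p\gg\log q$ | $\tau\le3/2$ | $4\sqrt{p\log q}$ | yes |
| $p\gg\log q$ | $\tau>3/2$ | $2\sqrt{(1+2\tau)p\log q}$ | no |

The lower bound in the last row uses parameters with one valid covariate, but the loss is not confined to that case. Fix $m$, and give the covariates identical weights in groups of $m$. Each group acts as one covariate with precision $m\tau$ and discrepancy $md_k$. The same lower bound then shows that the benchmark is unattainable with $m$ valid covariates once $\tau\ge2m$.

**Gaussian donors.** Let each $X_k$ have independent $N(0,1)$ entries, independent of the errors. Dependence across $k$ is allowed, as in the simulations of Park and Yoon (2026). The singular values of a standard Gaussian $T_0\times p$ matrix lie in $\sqrt{T_0}\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

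Assumptions 1–3 therefore hold with probability tending to one if $\limsup(\sqrt J+2\sqrt{\log q})/\sqrt{T_0}<1$. If $J+\log q=o(T_0)$, then $\rho\to1$, and the benchmark is attained for every $\bar s$.

## 4 Conclusion

Valid covariates can be recovered however many covariates are invalid. In several broad regimes, the required discrepancy is the same as if the outcome's weights were known. With high-dimensional weights and similar covariate designs, this ceases to hold once the relative precision exceeds $3/2$, and (7) gives the exact loss.

Several limitations remain. The constants rely on independent Gaussian errors with a common variance. The lower bounds take $\sigma$ small enough that nonnegativity of the weights does not bind. Sharpness is asymptotic in $q$, and we report no simulations.

Theorem 2 also leaves some cases with few valid covariates open, such as $p\asymp\log q$ with $\rho>1$. There, Theorem 1 and Appendix B locate the threshold only within a factor $(1+\rho)/2$.

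# Appendix

## A Proof of Theorem 1

Constants $C$ depend only on $\kappa$ and may change from line to line. We repeatedly use

$$1\le\Lambda\le2L,\qquad \sqrt p\le\Gamma(\Lambda)\le2r,\qquad \sqrt{L\,\Gamma(\Lambda)}\le r.$$

For a symmetric matrix $A$ and a standard Gaussian vector $g$,

$$P\{\pm(g^\top Ag-\operatorname{tr}A)>2\|A\|_F\sqrt x+2\|A\|x\}\le e^{-x}. \tag{8}$$

This is Lemma 1 of Laurent and Massart (2000). Its proof needs only the bound $\log Ee^{t(g_1^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$, so it covers eigenvalues of either sign.

### A.1 Four lemmas

**Lemma 1.** *The functions $u_\pm$ are increasing and subadditive, and*

$$\max\{2x,2\sqrt{px}\}\le u_+(x)\le2\Gamma(x),\qquad u_-(x)\le\min\{p,2\sqrt{px}\}.$$

*For $0\le y\le x$ and $a\ge0$,*

$$\Gamma(x)\le u_+(x)\le D(x,y)\le9u_+(x),\qquad \sqrt{D(x+a,y+a)}\le\sqrt{D(x,y)}+4\sqrt{\Gamma(a)}. \tag{9}$$

*For a universal constant $c>0$,*

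$$\frac{ce^{-x}}{1+x}\le P\{\pm(\chi^2_p-p)\ge u_\pm(x)\}\le e^{-x}. \tag{10}$$

*Proof.* Each $u_\pm$ is the inverse of an increasing convex function vanishing at zero. It is therefore concave and subadditive. The bounds on $u_\pm$ follow from $h(1+z)\le\min\{z,z^2/2\}$, $h(1-z)\ge z^2/2$ and $h(1+2z+2z^2)\ge2z^2$. They imply the first chain in (9). Together with $h(1+z)\sim z^2/2$ as $z\to0$, they also give (4).

For $t\in[0,y+a]$, set $t'=\min\{t,y\}$. Then

$$y+a-t\le y-t'+a,\qquad t\le t'+a. \tag{11}$$

Subadditivity of $u_\pm$ and of the square root gives the second part of (9).

The upper bound in (10) is Chernoff's. For the lower bound, the $\chi^2_p$ density satisfies $f(pv)=f(p)v^{-1}e^{-ph(v)/2}$, and $f(p)\ge c/\sqrt p$ by Stirling's formula. The substitution $t=ph(v)/2$ shows that the probability equals

$$\int_x^\infty \frac{2pf(p)e^{-t}}{u_\pm(t)}\,dt.$$

Now use $u_\pm(t)\le4\sqrt p(1+t)$ on $[x,x+1]$. □

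Write $\chi_p^2(d)$ for a chi-square variable with noncentrality $d$, and define

$$m(d,x)=\min_{0\le t\le x}\Big\{\big(\sqrt d-\sqrt{2(x-t)}\big)_+^2-u_-(t)\Big\}.$$

**Lemma 2.** *For $d,x\ge0$:*

*(a) $P\{\chi^2_p(d)-p<m(d,x)-1\}\le2(1+x)e^{-x}$.*

*(b) $P\{\chi^2_p(d)-p\le m(d,x)+1\}\ge ce^{-x-\sqrt{2x}}/(1+x)$.*

*(c) If $0\le y\le x$, $a\ge0$ and $d\ge D(x,y)$, then*
$$m(d,y+a)\ge u_+(x)+\tfrac13\{d-D(x,y)\}-2\sqrt{2ad}-2\Gamma(a).$$

*Proof.* Adding an independent $\chi_1^2$ to $\chi_p^2(d)$ gives the law of $(\sqrt d+Z)^2+V$, where $Z\sim N(0,1)$ and $V\sim\chi^2_p$ are independent.

(a) Put $e_1=\frac12Z^2\mathbf 1\{Z<0\}$ and $e_2=\frac p2h(V/p)\mathbf 1\{V<p\}$. These are independent, and each is stochastically smaller than a standard exponential. Hence $P(e_1+e_2>x)\le(1+x)e^{-x}$. When $e_1+e_2\le x$, taking $t=e_2$ gives $(\sqrt d+Z)^2+V-p\ge m(d,x)$. The claim follows because $P(\chi_1^2\le1)\ge1/2$.

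(b) Let $t$ attain the minimum, and put $b=\min\{\sqrt d,\sqrt{2(x-t)}\}$. On the event $\{-b-1\le Z\le-b,\ V\le p-u_-(t)\}$, we have $(\sqrt d+Z)^2+V-p\le m(d,x)+1$. By (10), this event has probability at least $ce^{-(b+1)^2/2-t}/(1+t)$.

(c) Let $g=\sqrt d-\sqrt{D(x,y)}\ge0$, and take $t,t'$ as in (11). By (3),

$$b:=\sqrt d-\sqrt{2(y-t')}\ge g+\sqrt{u_+(x)+u_-(t')}.$$

Also $(b-\sqrt{2a})_+^2\ge b^2-2\sqrt{2ad}$. So the expression minimized in $m(d,y+a)$ is at least

$$u_+(x)+g^2+2g\sqrt{u_+(x)}-2\sqrt{2ad}-u_-(a).$$

By (9), $g^2+2g\sqrt{u_+(x)}\ge\frac13\{g^2+2g\sqrt{D(x,y)}\}=\frac13\{d-D(x,y)\}$. □

In the next two lemmas, $\xi$ and $\zeta$ are independent $N(0,I_p)$, while $\mu\in\mathbb R^p$ and $N\in\mathbb R^{p\times p}$ are fixed. Put $K=NN^\top$, $d=\|\mu\|^2$ and

$$W=\|\mu+\xi-N\zeta\|^2-p-\operatorname{tr}K,\qquad W^*=\|\mu+\xi\|^2-p. \tag{12}$$

Lemma 3 shows that a narrow acceptance region compensates for a noisy reference, in every dimension.

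**Lemma 3.** *Let $K\preceq\rho I$, $x>0$ and $c_0\ge0$. If $d\ge\frac{1+\rho}2D(x,x)+2c_0$, then $P(W\le c_0)\le e^{-x}$.*

*Proof.* We first find $v\in(1,2)$ such that

$$D(x,x)\ge\frac{2v}{v-1}\{ph(v)+2x\}. \tag{13}$$

Let $b=1+u_+(x)/p$, so that $h(b)=2x/p$. Set $G(v)=(v-1)^2b-h(v)-h(b)$. Then $G(1)<0$, whereas

$$G(2-1/b)=\log(2b-1)-2+2/b\ge0.$$

The last inequality holds because the expression vanishes at $b=1$ and has derivative $2(b-1)^2/\{b^2(2b-1)\}\ge0$. Choose $v\in(1,2-1/b]$ with $G(v)=0$.

Take $t=\frac p2h(1/v)$. Since $h(v)+h(1/v)=(v-1)^2/v$, we have

$$2(x-t)=p(v-1)^2(b-1/v)\ge0,\qquad u_+(x)+u_-(t)=p(b-1/v).$$

Substituting in (3) and using $vb\le2b-1$ gives

$$D(x,x)\ge pv(vb-1)\ge2pv(v-1)b.$$

Because $G(v)=0$, this is (13).

Now let $a=(v-1)/(1+\rho)$. Diagonalize $I+K$, whose eigenvalues $b_i$ are at most $1+\rho$. In that basis,

$$Ee^{-aW/2}=\prod_i\exp\Big\{\frac{h(1+ab_i)}2-\frac{a\mu_i^2}{2(1+ab_i)}\Big\}\le\exp\Big\{\frac{ph(v)}2-\frac{ad}{2v}\Big\}.$$

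By Markov's inequality, $P(W\le c_0)\le e^{-x}$ whenever

$$d\ge vc_0+\frac{(1+\rho)v}{v-1}\{ph(v)+2x\}.$$

This follows from (13) and the hypothesis. □

**Lemma 4.** *Suppose that $\|K\|\le\kappa$, $\operatorname{tr}K\le C_0p/L$, $L\|K\|\le C_0\sqrt p$ and $x\le C_0L$. With probability at least $1-4e^{-x}$,*

$$|W-W^*|\le C\{r+\sqrt{d\,\Gamma(\Lambda)}\},$$

*where $C$ depends only on $\kappa$ and $C_0$.*

*Proof.* We have

$$W-W^*=-2\mu^\top N\zeta+\{-2\xi^\top N\zeta+\|N\zeta\|^2-\operatorname{tr}K\}.$$

Outside an event of probability $2e^{-x}$, the linear term is at most $2\sqrt{2xd\|K\|}\le C\sqrt{d\,\Gamma(\Lambda)}$ in absolute value.

The term in braces is a centered quadratic form in $(\xi,\zeta)$. Its matrix has Frobenius norm at most $C\sqrt{\operatorname{tr}K}$ and operator norm at most $C\|K\|^{1/2}$. By (8), outside an event of probability $2e^{-x}$, its absolute value is at most $C\sqrt p+Cp^{1/4}L^{1/2}\le Cr$. □

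### A.2 Proof of the theorem

Rescale (2) so that $\sigma=1$.

*Step 1: Reduction to fixed reference sets.* Condition on the order. Let $B_k$ consist of $0$ and the valid covariates that precede $k$. By induction along the order, $\widehat{\mathcal S}=\mathcal S$ if test (5) decides correctly for every pair $(k,B_k)$. These sets do not depend on the noise.

Write $K_k$, $\alpha_k$ and $Q_k$ for the corresponding matrix, level and quantile. The residual of covariate $k$ is $\mu_k+\xi_k-N_k\zeta_{B_k}$, where

$$\mu_k=H_k^{1/2}(\theta_k-\theta_0),\qquad N_k=H_k^{1/2}H_{B_k}^{-1/2},\qquad \zeta_B=H_B^{-1/2}\sum_{j\in B}H_j^{1/2}\xi_j .$$

Here $\zeta_{B_k}\sim N(0,I)$ is independent of $\xi_k$, $\|\mu_k\|^2=d_k$, and $K_k=N_kN_k^\top\preceq H_k\preceq\rho I$. Define $W_k$ and $W_k^*$ by (12).

By Assumption 2 and the chi-square tail bounds, the event

$$\mathcal E=\{1\le\bar\sigma^2\le1+C\sqrt{\Lambda/\nu}\}$$

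has probability at least $1-\alpha/4$.

*Step 2: Valid covariates.* On $\mathcal E$, rejecting a valid $k$ requires $R_{k,B_k}>Q_k$, which has probability $\alpha_k$. Moreover,

$$\log\det(I+K_k)=\log\det(H_{B_k}+H_k)-\log\det H_{B_k}.$$

Over the valid covariates, these terms telescope to at most $\log\det H_{\{0,\dots,q\}}$. Hence their levels sum to at most $\alpha/2$. This proves the theorem when $s=0$.

For $s\ge1$, put $\ell=\log s$ and $\lambda=A_0\Lambda$. Since $e^{-\lambda}=(\alpha/(eL))^{A_0}$, we can choose $A_0$, depending only on $\kappa$, so that

$$(6+2L+2\lambda+3\kappa^2L^2)e^{-\lambda}\le\alpha/4. \tag{14}$$

Say that $k$ has *low leverage* if $\operatorname{tr}K_k\le p/L^2$, and *high leverage* otherwise.

*Step 3: Invalid covariates with low leverage.* Here $\|K_k\|^2\le\kappa\operatorname{tr}K_k\le\kappa p/L^2$, so Lemma 4 applies. Use it with $\mu=0$ and $x=\log(20q/\alpha)$, together with (10). Since $\alpha_k\ge\alpha/(4q)=5e^{-x}$, we obtain

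$$Q_k\le p+\operatorname{tr}K_k+u_+(\log q)+Cr.$$

On $\mathcal E$, Assumption 2 gives $(\bar\sigma^2-1)Q_k\le C\sqrt{\Lambda/\nu}\,(p+L)\le Cr$. Acceptance therefore requires

$$W_k\le u_+(\log q)+Cr. \tag{15}$$

Write $D=D(\log q,\ell)$. Apply Lemmas 2(a) and 4 with $x=\ell+\lambda$, and bound $m(d_k,\ell+\lambda)$ by Lemma 2(c). Outside an event of probability $(6+2x)e^{-x}$,

$$W_k\ge u_+(\log q)+\tfrac13(d_k-D)-C\sqrt{d_k\Gamma(\Lambda)}-Cr. \tag{16}$$

By (9), $\sqrt{d_k\Gamma(\Lambda)}\le Cr+\sqrt{2(d_k-D)r}$. So (16) contradicts (15) when the constant in (6) is large enough. The failure probabilities in this step sum to at most $(6+2L+2\lambda)e^{-\lambda}$.

*Step 4: Invalid covariates with high leverage.* We have

$$\log\det(I+K_k)\ge\frac{\operatorname{tr}K_k}{1+\kappa}>\frac{p}{(1+\kappa)L^2},\qquad \log\det H_{\{0,\dots,q\}}\le p\log(1+\kappa q)\le CpL.$$

Thus $\alpha_k\ge\alpha/(CL^3)$ and $\log(1/\alpha_k)\le C\Lambda$. By (8), $Q_k\le p+\operatorname{tr}K_k+C\Gamma(\Lambda)$. On $\mathcal E$, we also have $(\bar\sigma^2-1)Q_k\le C\Gamma(\Lambda)$. Acceptance therefore requires

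$$W_k\le C\Gamma(\Lambda). \tag{17}$$

We exclude (17) under each version of condition (6).

*The condition with $E_0$.* By (9), $D(\ell+\lambda,\ell+\lambda)\le D(\ell,\ell)+Cr$. Lemma 3 shows that (17) has probability at most $e^{-\ell-\lambda}$ for each invalid $k$. The total is at most $e^{-\lambda}$.

For the other two conditions, Assumption 3 gives $\|K_k\|\le\kappa^2/|B_k|$. High leverage then implies $|B_k|<M:=\kappa^2L^2$. For each order, the sets $B_k$ are nested, so fewer than $M$ such sets occur.

Under the random order, $|B_k|$ is uniform on $\{1,\dots,q-s+1\}$ for each invalid $k$. The expected number of invalid covariates with high leverage is therefore at most $Me^\omega$.

Set $x=\omega+\lambda$. Below we discard one event of probability at most $e^{-\lambda}$ for each such set. We also discard at most two events of probability at most $e^{-x}$ for each such covariate. After averaging over the order, their total probability is at most $3Me^{-\lambda}$.

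*The condition with $E_1$.* We may assume that $\|\zeta_{B_k}\|^2\le p+2\Gamma(\lambda)$ and $\mu_k^\top\xi_k\ge-\sqrt{2xd_k}$. Projecting the residual on $\mu_k$ gives

$$\sqrt{R_{k,B_k}}\ge\sqrt{d_k}-\sqrt{2\omega}-C\sqrt{p+\Lambda}.$$

However, (17) implies $R_{k,B_k}\le C(p+\Lambda)$. These two bounds are incompatible if $\sqrt{d_k}>\sqrt{2\omega}+C\sqrt p+C\sqrt\Lambda$. That inequality follows from $d_k\ge E_1+Cr$ when the constant in the theorem is large enough.

*The condition with $E_2$.* Write $B=B_k$ and $G_B=H_B^{-1/2}\bar HH_B^{-1/2}$. Then

$$W_k=d_k+2\mu_k^\top(\xi_k-N_k\zeta_B)+F_k+(\zeta_B^\top G_B\zeta_B-\operatorname{tr}G_B),$$

where $F_k$ is the centered quadratic form in $(\xi_k,\zeta_B)$ with matrix

$$A_k=\begin{pmatrix}I&-N_k\\-N_k^\top&H_B^{-1/2}(H_k-\bar H)H_B^{-1/2}\end{pmatrix}.$$

Since $H_B\succeq I$, we have $\|A_k\|\le C$ and

$$\|A_k\|_F^2\le p+2\operatorname{tr}H_k+\|H_k-\bar H\|_F^2\le(1+2\bar\rho)p.$$

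The last term of $W_k$ depends on $k$ only through $B$. By (8) with exponent $\lambda$, we may take it to be at least $-C\Gamma(\Lambda)$. Bounding the linear term and $F_k$ with exponent $x$ gives

$$W_k\ge d_k-C\sqrt{xd_k}-2\sqrt{(1+2\bar\rho)px}-Cx-C\Gamma(\Lambda).$$

Since $\bar\rho\le C$, (17) fails if $d_k-b\sqrt{d_k}>c_0$, where

$$b=C\sqrt x,\qquad c_0=2\sqrt{(1+2\bar\rho)p\omega}+C\omega+C\Gamma(\Lambda).$$

It suffices that $d_k>c_0+b^2+b\sqrt{c_0}$. Because $xc_0\le C\omega\Gamma(\omega)+Cr^2$, this follows from $d_k\ge E_2+Cr$.

The event $\mathcal E^c$ has probability at most $\alpha/4$, and Step 2 contributes at most $\alpha/2$. By (14), Steps 3 and 4 contribute at most $\alpha/4$. □

## B Proof of Theorem 2

Write $\mathcal L=\log q$ and $\Gamma_q=\Gamma(\mathcal L)$.

### B.1 Upper bounds

We have $r=o(\Gamma_q)$ and $D(\mathcal L,\log\bar s)\ge\Gamma_q$. Also $\omega\le\log s\le\log\bar s$. By Theorem 1, part (i) requires only that some $E_i$ be at most $(1+o(1))D(\mathcal L,\log\bar s)$, uniformly in $s\le\bar s$.

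- In case (a), $E_0$ has this property by monotonicity of $D$.
- In case (b), $\omega=o(\mathcal L)$, so $E_2\le C\Gamma(\omega)=o(\Gamma_q)$.
- In case (c), $E_1\le(2+o(1))\mathcal L$, while $D(\mathcal L,\log\bar s)\ge2\mathcal L$.
- In case (d), $E_2\le4\sqrt{p\log\bar s}+o(\Gamma_q)$, and (4) applies.

In part (ii), $|\operatorname{tr}(H_k-\bar H)|\le\sqrt p\,\|H_k-\bar H\|_F=o(p)$. Hence $\operatorname{tr}H_k/p\to\tau$ uniformly in $k\ge1$, and $\bar\rho\to\tau$. It follows that

$$E_2\le(2+o(1))\sqrt{(1+2\tau)p\mathcal L},\qquad D(\mathcal L,\mathcal L)\sim4\sqrt{p\mathcal L}.$$

Theorem 1 now gives the upper bound in (7).

### B.2 The benchmark lower bound

This part follows the reduction to order statistics in Gao and Stoev (2020) and Butucea et al. (2023).

In both lower bounds, the weights are $w^\circ+U\theta_k$ and we put a prior on $\theta_k/\sigma$. The law of $z_k/\sigma$ then does not depend on $\sigma$. For each $q$, we fix $\sigma$ so small that all weights lie in the simplex with prior probability $1-o(1)$. We work in units of $\sigma$, and the $z_k$ are sufficient.

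Let $d=(1-\epsilon)D(\mathcal L,\log\bar s)$ and $s'=\min\{\bar s,\lfloor q/2\rfloor\}$, so that $s'\ge\bar s/3$. Set $\theta_0=0$, and draw $\mathcal S$ uniformly among sets of size $s'$. For $k\in\mathcal S$, draw $H_k^{1/2}\theta_k$ independently and uniformly from the sphere of radius $\sqrt d$.

The likelihood ratio of an invalid to a valid covariate is strictly increasing in $\|z_k\|$. The Bayes selector therefore chooses the $s'$ largest norms. It fails whenever

$$\min_{k\in\mathcal S}\|z_k\|^2<\max_{k\ge1,\,k\notin\mathcal S}\|z_k\|^2. \tag{18}$$

For a fixed $\gamma\in(0,1/2)$, let $x_0=(1-\gamma)\mathcal L$ and $x_1=(\log\bar s-\gamma\mathcal L)_+$. At least $q/2$ covariates are valid. By (10), the maximum in (18) is at least $p+u_+(x_0)$ with probability tending to one.

The minimum in (18) is at most $p+m(d,x_1)+o_P(\Gamma_q)$. If $x_1>0$, this follows from Lemma 2(b) and independence, because

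$$\frac{s'e^{-x_1-\sqrt{2x_1}}}{1+x_1}\ge q^{\gamma-o(1)}.$$

If $x_1=0$, then $m(d,0)=d$. In that case Chebyshev's inequality for one invalid covariate suffices, since its statistic has variance $2p+4d=o(\Gamma_q^2)$.

By (9), $\sqrt{D(x_0,x_1)}\ge\sqrt{D(\mathcal L,\log\bar s)}-4\gamma^{1/4}\sqrt{\Gamma_q}$. For $\gamma$ small enough,

$$g:=\sqrt{D(x_0,x_1)}-\sqrt d\ge\tfrac\epsilon4\sqrt{\Gamma_q}.$$

Let $t$ attain the maximum in $D(x_0,x_1)$, and put $a=u_+(x_0)+u_-(t)\ge\Gamma_q/2$. Then

$$m(d,x_1)\le(\sqrt a-g)_+^2-u_-(t)\le u_+(x_0)-\min\{a,g^2\}\le u_+(x_0)-\frac{\epsilon^2\Gamma_q}{16}.$$

Thus (18) holds with probability tending to one, and the Bayes success probability tends to zero. This proves the lower bound in part (i). It also proves the lower bound in part (ii) when $\tau\le3/2$.

### B.3 The price of unknown weights

Assume the conditions of part (ii). It remains to show that recovery fails at

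$$d=2(1-\epsilon)\sqrt{(1+2\tau)p\mathcal L}.$$

We use Gaussian priors on the unknown centers, as Ndaoud (2022) does for mixtures. Set

$$a=2\Big(1-\frac\epsilon2\Big)\sqrt{\frac{\mathcal L}{(1+2\tau)p}},$$

which tends to zero. Under the reference prior $\pi_0$, draw independently

$$\theta_0\sim N(0,aI),\qquad \theta_j\sim N\big(0,a(I+H_j^{-1})\big),\quad j=1,\dots,q.$$

For $k\ge1$, the prior $\pi_k$ is the same except that $\theta_k=\theta_0$. Let $P_k$ be the marginal law of the data under $\pi_k$.

Under $\pi_k$, for $j\ne0,k$, we have $H_j^{1/2}(\theta_j-\theta_0)\sim N(0,a(I+2H_j))$. By (8) with $x=2\mathcal L$, with probability at least $1-1/q$, all such $j$ satisfy

$$d_j\ge a(p+2\operatorname{tr}H_j)-Ca\Gamma_q=(1+o(1))\,ap(1+2\tau)>d.$$

So $\pi_k$ gives probability $1-o(1)$, uniformly in $k$, to parameters in $\Theta(q,d)$ whose only valid covariate is $k$.

Under both $P_0$ and $P_k$, the pair $(z_0,z_k)$ is independent of the remaining data, and the remaining data have the same law. The pair is centered Gaussian, with respective covariances

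$$\Sigma_0=\begin{pmatrix}(1+a)I&0\\0&(1+a)I+aH_k\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}(1+a)I&aH_k^{1/2}\\aH_k^{1/2}&I+aH_k\end{pmatrix}.$$

Let $\gamma_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Since $\Sigma_0\succeq I$, we have $\max_i|\gamma_i|\le Ca\to0$ and

$$\sum_i\gamma_i^2\le\|\Sigma_1-\Sigma_0\|_F^2=a^2(p+2\operatorname{tr}H_k)=(4+o(1))(1-\epsilon/2)^2\mathcal L.$$

Under $P_k$, the log likelihood ratio $\log(dP_k/dP_0)$ has the law of

$$\tfrac12\sum_i\{\gamma_iZ_i^2-\log(1+\gamma_i)\},$$

with independent standard normal $Z_i$. Its mean is $\frac12\sum_ih(1+\gamma_i)\le(1+o(1))(1-\epsilon/2)^2\mathcal L$, and its variance is $O(\mathcal L)$. By Chebyshev's inequality, uniformly in $k$,

$$P_k\{dP_k/dP_0>q^{1-\epsilon/2}\}\to0.$$

For any selector, let $\mathcal A_k$ be the event that it declares $k$ to be the only valid covariate. These events are disjoint, so

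$$\frac1q\sum_{k=1}^qP_k(\mathcal A_k)\le o(1)+q^{-\epsilon/2}\sum_{k=1}^qP_0(\mathcal A_k)\le o(1)+q^{-\epsilon/2}.$$

The left side is at least $(1-o(1))\inf_{\Theta(q,d)}P(\widetilde{\mathcal S}=\mathcal S)$. Hence that infimum tends to zero, uniformly over selectors. □

## C Proof of Theorem 3

The selector has two steps, with $\alpha=1/\log q$.

1. Draw $n_0=\lceil\log q\rceil$ covariates uniformly without replacement. Accept a drawn covariate $j$ if $R_{j,\{0\}}\le\bar\sigma^2Q(H_j,\alpha/n_0)$. Let $\widetilde B$ consist of $0$ and the accepted covariates.
2. Accept an undrawn covariate $k$ if
$$R_{k,\widetilde B}\le\bar\sigma^2\big\{p+\operatorname{tr}K_{k,\widetilde B}+u_+(\log q)+\epsilon\Gamma_q/6\big\}. \tag{19}$$

The covariates not accepted form $\widetilde{\mathcal S}$.

Set $\sigma=1$, work on the event $\mathcal E$ of Appendix A, and let constants also depend on $c$. Each of the following holds with probability tending to one.

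- All drawn valid covariates are accepted, by the union bound.
- There are at least $cn_0/2$ of them, by Chebyshev's inequality.
- Every accepted drawn covariate has $d_j\le C\Gamma(\Lambda)$. Indeed, its acceptance implies (17), and Lemma 3 applies with $x=\log(n_0/\alpha)\le C\Lambda$.

Since $\Gamma(\Lambda)=o(\Gamma_q)$, the drawn covariates satisfy the conclusion of the theorem.

Condition on the draw. Consider all sets $B$ formed by $0$ and at least $cn_0/2$ drawn covariates with $d_j\le C\Gamma(\Lambda)$. There are at most $2^{n_0}\le2q$ such sets, and they do not depend on the noise.

For such a set $B$ and an undrawn $k$, the residual is $\mu_k-\beta+\xi_k-N\zeta_B$, where $N=H_k^{1/2}H_B^{-1/2}$ and

$$\beta=H_k^{1/2}H_B^{-1}\sum_{j\in B}H_j^{1/2}\mu_j,\qquad \|\beta\|\le\kappa^2\max_{j\in B}\sqrt{d_j}\le C\sqrt{\Gamma(\Lambda)}.$$

Also $\|K_{k,B}\|\le\kappa^2/|B|\le C/L$. Apply Lemma 4 with $\mu=\mu_k-\beta$ and $x=3L$, and use the Gaussian bound $|\beta^\top\xi_k|\le\|\beta\|\sqrt{6L}$. Outside an event of probability $6e^{-3L}$,

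$$|R_{k,B}-p-\operatorname{tr}K_{k,B}-W_k^*|\le C\{r+\sqrt{d_k\Gamma(\Lambda)}\}. \tag{20}$$

There are at most $2q^2$ pairs $(k,B)$. So (20) holds for $B=\widetilde B$ and all undrawn $k$ with probability tending to one. On $\mathcal E$, the factor $\bar\sigma^2$ raises the right side of (19) by at most $Cr=o(\Gamma_q)$.

By (10), with probability tending to one, all valid $k$ satisfy

$$W_k^*\le u_+(\log q+\Lambda)\le u_+(\log q)+Cr.$$

By (20), all undrawn valid covariates then pass (19).

Finally, let $D=D(\log q,\log s)$, and consider the undrawn $k$ with $d_k\ge(1+\epsilon)D$. As in (16), Lemma 2 and (20) show that, with probability tending to one, all of them satisfy

$$R_{k,\widetilde B}-p-\operatorname{tr}K_{k,\widetilde B}\ge u_+(\log q)+\tfrac13(d_k-D)-o(d_k)\ge u_+(\log q)+\epsilon\Gamma_q/4.$$

They therefore fail (19). □

## D Proof of Corollary 1

Let $B^*$ consist of $0$ and the valid covariates. By Theorem 1, $\widehat B=B^*$ with probability at least $1-\alpha$. This gives part 1, and it suffices to prove the other parts with $B^*$ in place of $\widehat B$.

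The oracle's stacked fitted values are the projection of the stacked responses onto a closed convex set. This set contains the true mean and lies in a $p$-dimensional affine space. Projection onto a convex set is a contraction, so the squared prediction error is bounded by a $\sigma^2\chi^2_p$ variable. By (8), part 2 fails with probability at most $\alpha$.

For part 3, the assumption on $X_0$ gives $\delta^k=U(\theta_k-\theta_0)$ and $\|U\|^2\le1/\phi$. For $k\in\mathcal S$, the error $\widehat\delta^k-\delta^k$ computed from $B^*$ is centered Gaussian with covariance

$$\sigma^2U(H_k^{-1}+H_{B^*}^{-1})U^\top\preceq(1+\kappa)\sigma^2\phi^{-1}I.$$

For $k\notin\mathcal S$, the error is zero. A Gaussian tail bound and a union bound over fewer than $qJ$ coordinates show that part 3 fails with probability at most $\alpha$. □
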